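\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rev}{\mathit{rev}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Near-Optimal Diffusion Auctions for Large Markets of Unknown Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a diffusion auction the buyers decide who else hears about the sale, so the seller does not know the size of the market. Zhang, Zheng and Zhao showed that Myerson's revenue is attainable if the number of buyers is known exactly, and that no mechanism attains it on all networks. We show that a large lower bound $k$ on this number is almost as useful as the number itself. For i.i.d.\ regular valuations, we give a deterministic, incentive-compatible and individually rational mechanism that loses an $O(\min\{D/k,k^{-1/6}\})$ fraction of Myerson's revenue on every network with at least $k$ buyers. Here $D$ is the largest number of buyers critical for reaching one buyer, and the constant does not depend on the prior. For $D\ge2$ and a suitable regular prior, every incentive-compatible and individually rational mechanism loses $\Omega(\min\{D/k,k^{-1/3}\})$ on some such network. Hence the worst-case loss is $\Theta(D/k)$ for $2\le D\le k^{2/3}$. For independent regular priors that are not identical, a variant that pays rewards loses $O(k^{-1/23})$ on every network where no buyer wins Myerson's auction with probability above $1/k$.
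\end{abstract}

\section{Introduction}

A seller with one item and a fixed group of buyers maximizes her expected revenue by running Myerson's mechanism~\cite{myerson}. On a social network, most potential buyers can be reached only through other buyers, who may prefer to keep their competitors away. Diffusion auctions, introduced in~\cite{idm}, make it a dominant strategy both to bid truthfully and to invite all neighbors. We ask how much of Myerson's revenue among all the buyers survives this requirement.

Zhang, Zheng and Zhao~\cite{zzz} gave three answers. Their $k$-Partial Winner of Myerson's ($k$-PWM) earns the full revenue on networks with exactly $k$ buyers, although it sells nothing on a star with $k+1$ buyers. No mechanism earns the full revenue on all networks. For i.i.d.\ valuations with a monotone hazard rate, their Closest Winner of Myerson's (CWM) earns a fraction $\tau/\overline v$, where $\tau$ is Myerson's reserve price and $\overline v$ is the largest possible valuation. This fraction is $1/2$ for the uniform prior on $[0,1]$ and arbitrarily small for other priors. It is tight on long chains, so CWM does not improve in large markets. Later, Huang et al.~\cite{huang} added a reserve price to the mechanism of~\cite{idm} and gave the ratio $1-1/|r_s|$, where $r_s$ is the set of the seller's neighbors. They refine it when all branches at the seller are large.

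We assume only that the seller knows a lower bound $k$ on the number of buyers. For one fixed bounded prior, a high posted price does well once $k$ is large in terms of that prior. It gives no guarantee that is uniform over priors. For an exponential prior truncated far out, a price suited to $k$ buyers is about $\ln k$, whereas $n$ buyers support a revenue of about $\ln n$. The price must therefore rise as the market grows, and this is exactly what a buyer wants to prevent.

For this purpose, we propose a class of mechanisms called the \emph{Closest Qualified Winner} (CQW). It follows CWM, but a buyer may win only if she passes a test on her position in the network. Almost every buyer passes the test. Yet, among the buyers who could cut off any given buyer, few would still pass after doing so. We prove the following.
\begin{itemize}
\item For i.i.d.\ regular priors, a deterministic polynomial-time mechanism without rewards earns a $1-O(k^{-1/6})$ fraction of Myerson's revenue on every network with at least $k$ buyers. If each buyer has at most $D$ critical buyers, the same mechanism earns a $1-9D/k$ fraction (Theorem~\ref{thm:main}). Neither bound depends on the prior or on the seller's degree.
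\item For large $k$, $D\ge2$ and a suitable regular prior, a loss of $\Omega(\min\{D/k,k^{-1/3}\})$ is unavoidable, even with randomization and rewards (Theorem~\ref{thm:lower}). This makes the impossibility theorem of~\cite{zzz} quantitative, and it matches our upper bound up to a constant factor for $D\le k^{2/3}$.
\item For heterogeneous independent regular priors, a deterministic mechanism with rewards earns a $1-O(k^{-1/23})$ fraction on every network where no buyer wins Myerson's mechanism with probability above $1/k$ (Theorem~\ref{thm:het}).
\end{itemize}
Like $k$-PWM, our first mechanism sells nothing when there are fewer than $k$ buyers. Proposition~\ref{prop:small} shows that some sacrifice of small markets is necessary. For unrestricted $D$, we do not determine the exact exponent between $1/6$ and $1/3$.

\subsection{Other Related Work}
Critical buyers and rewards for intermediaries come from~\cite{idm}. Incentive-compatible diffusion auctions were characterized in~\cite{lhz}, and monotone allocation rules were studied further in~\cite{guo}. Our incentive proof is a direct instance of this monotonicity approach. The rule of serving the closest potential winner is due to~\cite{zzz}, as is the idea of treating buyers differently according to their positions. Bhattacharyya et al.~\cite{referral} optimize revenue within a class of referral auctions. Zhang et al.~\cite{pdm} obtain approximate efficiency by randomization, but their seller earns nothing on a chain.

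Our two counting lemmas have classical relatives. Lemma~\ref{lem:tree} is a Kraft-type inequality. Lemma~\ref{lem:chain} is a discrete one-sided analogue of the exponential integrability of the Marcinkiewicz integral~\cite{zygmund}. We prove both directly.

\section{Preliminaries}
\subsection{The Model}
We use the model of~\cite{idm,zzz}. A seller $s$ has one item and a set $r_s$ of neighbors. There are finitely many buyers, with identities in $\mathbb N$. Buyer $i$ privately knows her valuation $v_i\in[\underline v,\overline v]\subset[0,\infty)$ and her set of neighbors $r_i$. She reports a bid $v_i'\in[\underline v,\overline v]$ and invites a subset $r_i'\subseteq r_i$. A buyer is \emph{valid} if she can be reached from $s$ along invitations, and $V$ denotes the set of valid buyers.

A mechanism sees only the reports of valid buyers. It gives the item to at most one of them and sets their payments, which may be negative. A buyer's utility is her value for what she receives minus her payment.

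\begin{definition}
A mechanism is \textbf{incentive compatible} (IC) if reporting $(v_i,r_i)$ maximizes the utility of each buyer $i$, whatever the others report. It is \textbf{individually rational} (IR) if this report always gives non-negative utility. For a randomized mechanism, utilities are averaged over its coins.
\end{definition}

A \emph{structure profile} $r$ lists the neighbor sets of a network in which all buyers can be reached. We write $\rev(r)$ for the expected revenue on $r$ under truthful reports.

\begin{definition}[\cite{idm}]
For valid buyers $a$ and $i$, we call $a$ \textbf{critical} for $i$, and write $a\preceq i$, if every reported path from $s$ to $i$ contains $a$. In particular $i\preceq i$. We write $a\prec i$ if also $a\ne i$.
\end{definition}

The relation $\preceq$ is the ancestor relation of a tree rooted at $s$, the dominator tree. Thus $C(i)=\{a: a\preceq i\}$ is a chain. We put
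\[
V_{-i}=\{j\in V: i\not\preceq j\},\qquad B_i=V_{-i}\cup\{i\},\qquad d_i=|C(i)|.
\]
The set $B_i$ is the market that remains if $i$ invites nobody, and $d_i\le|B_i|$. The \emph{depth} of a network is $\max_i d_i$. It is at most the largest distance from the seller. Let $R_{k,D}$ be the set of structure profiles with at least $k$ buyers and depth at most $D$, where $D=\infty$ is allowed.

For $a\prec j$, let $X(a,j)=V_{-b}$, where $b$ is the buyer after $a$ in $C(j)$. Also let $X(j,j)=V$. The next lemma shows that $X(a,j)$ contains every market that $a$ can create by cutting off $j$.

\begin{lemma}\label{lem:cut}
Suppose that a valid buyer $i$ withdraws some invitations, and mark the resulting objects by double primes.
\begin{enumerate}
\item[(a)] The chain $C(i)$ and the sets $V_{-a}$ for $a\in C(i)$ do not change.
\item[(b)] Let $i\preceq j$ before the withdrawal. If $j\notin V''$, then $V''\subseteq X(i,j)$. If $j\in V''$, then $X''(i,j)\subseteq X(i,j)$.
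\end{enumerate}
\end{lemma}
\begin{proof}
(a) A simple path from $s$ to $i$ uses no edge leaving $i$. Neither does a path from $s$ that avoids some $a\in C(i)$. These paths determine the objects in question.

(b) The case $j=i$ is clear. Otherwise, let $b$ follow $i$ in $C(j)$. A simple path from $s$ to $j$ visits $i$ before $b$, so its part from $b$ to $j$ survives. If $j\notin V''$, it follows that $b\notin V''$, and so $V''\subseteq V_{-b}$. If $j\in V''$, then $i\prec b\preceq j$ still holds. The new successor $b''$ of $i$ therefore satisfies $b''\preceq b$, and $V''_{-b''}\subseteq V''_{-b}\subseteq V_{-b}$.
\end{proof}

\subsection{Myerson's Mechanism}
Valuations are independent, and the mechanism knows the prior $F_i$ of each valid buyer. Throughout, priors are \emph{regular}: on $(\underline v,\overline v)$, the density $f_i$ is positive and $\phi_i(v)=v-(1-F_i(v))/f_i(v)$ is strictly increasing. A monotone hazard rate, as assumed in~\cite{zzz}, implies the latter condition. Let $\tilde v_i=\phi_i(v_i)$ be the virtual value. For a finite set $H$ of buyers, let
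\[
\OPT(H)=\E\Big[\max\big\{0,\max_{i\in H}\tilde v_i\big\}\Big].
\]

\begin{lemma}[\cite{myerson}]\label{lem:myerson}
For a fixed set of buyers, the expected revenue of an IC and IR auction is at most the expected virtual value of its winner, counted as $0$ if there is no winner. Equality holds if each buyer wins above a threshold in $[\underline v,\overline v]$ that depends on the other bids, pays this threshold when she wins, and pays nothing otherwise.
\end{lemma}

Myerson's mechanism sells to the highest non-negative virtual value and earns $\OPT(H)$. For identical priors it is the second-price auction with reserve $\tau=\inf\{v:\phi(v)\ge0\}$. By Lemma~\ref{lem:myerson}, every IC and IR diffusion mechanism has $\rev(r)\le\OPT(V)$. This is our benchmark, and it is also the benchmark of~\cite{zzz}.

The function $\OPT$ is monotone, subadditive, and positive on non-empty sets. Posting a price $z>0$ to buyer $i$ shows that
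\begin{equation}\label{eq:post}
z\Pr[\tilde v_i\ge z]\le z\Pr[v_i\ge z]\le\OPT(\{i\}).
\end{equation}
All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Near-Optimal Diffusion Mechanisms}
If the network is known to be a chain, there is a simple solution: run Myerson's mechanism among all buyers but the last. A buyer who cuts the chain becomes the last one and gets nothing. On a star, however, every buyer is at the end of a path, so we cannot exclude all such buyers. We first describe a class of mechanisms that can exclude buyers without harming incentives. We then decide whom to exclude.

\subsection{The Closest Qualified Winner}
A mechanism in the class is specified by three rules, which may use the priors.
\begin{itemize}
\item A \emph{ranking}. Each buyer's bid is mapped to a common linearly ordered set by her own fixed non-decreasing function. Ties are broken by identity.
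\item A \emph{test}, which says whether buyer $i$ \emph{passes} in a set $H\supseteq B_i$. The answer depends only on $v_i'$, $H$, the chain $C(i)$ and the sets $V_{-a}$ for $a\in C(i)$. Raising $v_i'$ never turns a pass into a failure.
\item A \emph{reward} $\rho_i\ge0$. It depends only on $i$, $B_i$ and $V$, and it is non-decreasing in the set $V$.
\end{itemize}

\begin{framed}
\noindent\textbf{The Closest Qualified Winner (CQW)}

\smallskip\noindent\textsc{Input:} the reports of the valid buyers.
\begin{enumerate}
\item Let $h$ be the top-ranked buyer in $V$. Call $a\in C(h)$ \emph{qualified} if
\begin{enumerate}
\item[(i)] $a$ is top-ranked in $B_a$;
\item[(ii)] $a$ passes in some $H$ with $B_a\subseteq H\subseteq X(a,h)$; and
\item[(iii)] $v_a'\ge\rho_a$.
\end{enumerate}
\item Give the item to the qualified buyer closest to the seller, if there is one. Charge her the infimum of the bids with which she would win, keeping her invitations and the other reports fixed.
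\item Pay $\rho_i$ to every valid buyer $i$.
\end{enumerate}
\noindent\textsc{Output:} the allocation and the payments.
\end{framed}

CWM is the member that ranks by virtual bids, passes all non-negative virtual bids, and pays no rewards.

\begin{theorem}\label{thm:ic}
Every CQW mechanism is IR and IC.
\end{theorem}
\begin{proof}
Fix a valid buyer $i$ and the other reports. Call a report of $i$ \emph{good} if she satisfies (i) and (ii) and no $a\prec i$ is qualified. Note that (i) implies $i\preceq h$. We claim that a good report stays good if she raises her bid or invites more neighbors.

Condition (i) is preserved, because $B_i$ does not change. For (ii), by Lemma~\ref{lem:cut}(a) it suffices to show that $X(i,h)$ can only grow. If $i$ raises her bid, then $h$ stays the same or becomes $i$, and this is clear. If she invites more neighbors, let $j$ be the top-ranked buyer of the larger market. In the smaller market, $j$ is either absent or top-ranked, and Lemma~\ref{lem:cut}(b) covers both cases.

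Now let $a\prec i$. Then $X(a,h)=X(a,i)$ and $i\notin B_a$. By Lemma~\ref{lem:cut}(a), conditions (i) and (ii) for $a$ are unaffected by the change. Condition (iii) for $a$ can only become harder, since $V$ can only grow. This proves the claim.

Let $P$ be the infimum of the bids that are good together with $r_i'$, with $P=\infty$ if there are none. For fixed $r_i'$, buyer $i$ receives $\rho_i$ and faces the price $\max\{P,\rho_i\}$. Bidding $v_i$ is therefore optimal, and it gives the utility
\[
\rho_i+\max\big\{0,\;v_i-\max\{P,\rho_i\}\big\}\ge0.
\]
This expression is non-increasing in $P$ and non-decreasing in $\rho_i$. Inviting more neighbors cannot raise $P$ or lower $\rho_i$, so $r_i'=r_i$ is optimal.
\end{proof}

\subsection{The Branching Index}
Our test uses a number that is large if a buyer has many descendants in the dominator tree, or if large branches leave the path leading to her. In Section~\ref{sec:het} we will need to count only the buyers in a given set $S$, so we define it in this generality.

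\begin{definition}
Let $S\subseteq\mathbb N$ and $i\in S\cap V$. Let $a_1\prec\dots\prec a_d=i$ be the members of $C(i)\cap S$, and put $c_0=0$ and $c_l=|S\cap V_{-a_l}|$. For an integer $m>c_d$, the \textbf{branching index} of $i$ at size $m$ is
\[
I_i^S(m)=(m-c_d)^2\prod_{l=1}^{d}\left(1+\frac{(c_l-c_{l-1})^2}{(m-c_l)^2}\right).
\]
We omit $S$ when $S=\mathbb N$.
\end{definition}

The first lemma shows that few buyers have a small index in the actual market.

\begin{lemma}\label{lem:tree}
Let $m=|S\cap V|$ and $\theta>0$. Fewer than $2\theta$ buyers $i\in S\cap V$ have $I_i^S(m)<\theta$.
\end{lemma}
\begin{proof}
Restrict $\preceq$ to $S\cap V$ and add the root $s$, which gives a tree. Let $n_i=m-|S\cap V_{-i}|$ be the size of the subtree of $i$, and let $n_s=m$. Put $\psi(x)=x^2/(x^2+(1-x)^2)$. Define $W_s=1$ and $W_i=W_a\,\psi(n_i/n_a)$, where $a$ is the parent of $i$. Then $1/I_i^S(m)=W_i/n_i^2$.

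If $x_1,\dots,x_p>0$ have sum at most $1$, then $(1-x_e)^2\ge\sum_{l\ne e}x_l^2$. Hence $\psi(x_e)\le x_e^2/\sum_lx_l^2$ and $\sum_e\psi(x_e)\le1$. So the children of a vertex $a$ have total weight at most $W_a$, and any set of pairwise incomparable buyers has total weight at most $1$. Buyers with the same subtree size are pairwise incomparable. Therefore $\sum_i1/I_i^S(m)\le\sum_{p\ge1}p^{-2}<2$, which implies the lemma.
\end{proof}

The second lemma shows that few buyers keep a large index after cutting off a given buyer.

\begin{lemma}\label{lem:chain}
Fix $j\in V$. For each $a\in S$ with $a\prec j$, choose a set $H_a$ with $B_a\subseteq H_a\subseteq X(a,j)$, and let $m_a=|S\cap H_a|$. For all $M,\theta>0$, at most $12M\theta^{-1/5}$ of these buyers satisfy both $m_a\le M$ and $I_a^S(m_a)\ge\theta$.
\end{lemma}
\begin{proof}
List these buyers as $a_1\prec\dots\prec a_d$. Write $m_l=m_{a_l}$ and $c_l=|S\cap V_{-a_l}|$. Since $X(a_l,j)\subseteq V_{-a_{l+1}}$, we have
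\[
0=c_0\le c_1<m_1\le c_2<m_2\le\dots\le c_d<m_d.
\]
For $0\le e\le d$, define a measure $\mu_e$ on $(0,\infty)$. For each $l$ with $\max\{e,1\}\le l\le d$, it has an atom at $m_l-c_e$ of mass
\[
(m_l-c_l)^{2/5}\prod_{p=e+1}^{l}\left(1+\frac{(c_p-c_{p-1})^2}{(m_l-c_p)^2}\right)^{1/5}.
\]
The measure $\mu_0$ has mass $I_{a_l}^S(m_l)^{1/5}$ at $m_l$. So it suffices to prove that $\mu_e((0,x])\le12x$ for all $e$ and all $x>0$. We use downward induction on $e$.

The atom with $l=e$, if present, lies at an integer $x_0=m_e-c_e\ge1$ and has mass $x_0^{2/5}\le x_0$. This settles $e=d$. For $e<d$, let $b=c_{e+1}-c_e$. If $b=0$, then $e=0$ and $\mu_0=\mu_1$. Otherwise, let $\kappa(u)=(1+u^{-2})^{1/5}$. The atoms of $\mu_e$ with $l>e$ are obtained from $\mu_{e+1}$ by multiplying the mass at $u$ by $\kappa(u/b)$ and moving it to $u+b$. The atom with $l=e$ has $x_0\le b$. The bound for $x\le b$ follows.

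For $x>b$, we use the induction hypothesis in the following form. Every non-negative non-increasing function $\chi$ satisfies $\int\chi\,d\mu_{e+1}\le12\int_0^\infty\chi(u)\,du$, as one sees by integrating over its level sets. Thus
\[
\mu_e((0,x])\le b+12\int_0^{x-b}\kappa(u/b)\,du\le b+12(x-b)+12bJ,
\qquad J=\int_0^\infty(\kappa(u)-1)\,du.
\]
Integration by parts and the substitution $w=1/u$ give
\[
J=\frac25\int_0^\infty(1+w^2)^{-4/5}\,dw=\frac{\sqrt\pi\,\Gamma(3/10)}{5\,\Gamma(4/5)}=0.910\ldots<\frac{11}{12}.
\]
Hence $\mu_e((0,x])\le12x$.
\end{proof}

\subsection{Identical Priors}
\begin{definition}
Fix an integer $k\ge2$. Buyer $i$ is \textbf{eligible at size} $m\ge|B_i|$ if
\begin{enumerate}
\item[(E1)] $m\ge k$;
\item[(E2)] $2d_i|B_i|\ge m$; and
\item[(E3)] $d_i\le m^{5/6}$ or $I_i(m)\ge m^{5/6}$.
\end{enumerate}
\end{definition}

\begin{framed}
\noindent\textbf{The $k$-Closest Qualified Winner ($k$-CQW)}

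\smallskip\noindent Run CQW with the following rules.
\begin{enumerate}
\item Rank the buyers by their bids.
\item Buyer $i$ passes in $H$ if $v_i'\ge\tau$ and she is eligible at size $|H|$.
\item Pay no rewards.
\end{enumerate}
\end{framed}

By Theorem~\ref{thm:ic}, $k$-CQW is IR and IC. It does not use $D$, and it uses the prior only through $\tau$. It runs in polynomial time, since the test depends on $H$ only through $|H|$ and the price is $\tau$ or another buyer's bid.

\begin{example}
On a chain of $n\ge k$ buyers, the $i$-th buyer has $d_i=|B_i|=i$. Her index at size $n$ lies between $(n-i+1)^2$ and $4(n-i+1)^2$. So all buyers are eligible except the first $O(n^{1/2})$ and the last $O(n^{5/12})$. If she cuts the chain, her index falls below $4$, and for $k\ge6$ she is not eligible. On a star of $n\ge k$ buyers centered at the seller, everybody is eligible and $k$-CQW is Myerson's mechanism.
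\end{example}

\begin{theorem}\label{thm:main}
Let the valuations be i.i.d.\ from a regular prior, and let $k\ge2$. For every $D$ and every $r\in R_{k,D}$, the mechanism $k$-CQW satisfies
\[
\rev(r)\ge(1-\eta)\,\OPT(V),\qquad \eta=\min\{9D/k,\;500\,k^{-1/6}\}.
\]
Moreover, conditional on the unordered set of valuations, it has the same allocation and payments as Myerson's mechanism on $V$ with probability at least $1-\eta$.
\end{theorem}
\begin{proof}
Myerson's revenue depends only on the unordered set of valuations, and our payments are non-negative. So it suffices to prove the second statement. The valuations are almost surely distinct, and after conditioning they are assigned to the $n=|V|$ buyers in a uniformly random order. Let $h$ and $g$ be the highest and second-highest bidders.

For $j\in V$, let $A(j)$ be the set of buyers $a\prec j$ who are eligible at some size $m$ with $|B_a|\le m\le|X(a,j)|$. Consider three events:
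\begin{enumerate}
\item[(1)] $h$ is not eligible at size $n$;
\item[(2)] some $a\in A(h)$ has the highest bid in $B_a$;
\item[(3)] $h\in A(g)$.
\end{enumerate}
Suppose that none occurs. If $v_h<\tau$, neither mechanism sells. Otherwise $h$ is the only qualified buyer, and she remains so with any bid above $\max\{\tau,v_g\}$. She loses with a bid below $\tau$. She also loses with a bid below $v_g$, because $h\notin A(g)$. So she pays $\max\{\tau,v_g\}$, as in Myerson's mechanism.

\emph{Event (1).} A buyer who violates (E2) at size $n$ is critical for more than $n/2$ buyers. Any two such buyers are comparable, so their values $d_i$ are distinct. They satisfy $2d_i^2\le 2d_i|B_i|<n$, so there are at most $\min\{D,\sqrt n\}$ of them. Nobody violates (E3) if $D\le n^{5/6}$, and by Lemma~\ref{lem:tree} at most $2n^{5/6}$ buyers ever do. Hence event (1) has probability at most $3\min\{D/k,k^{-1/6}\}$.

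\emph{Events (2) and (3).} Let $\beta=\max_j\sum_{a\in A(j)}1/|B_a|$. Given $h$, a buyer $a\prec h$ is the highest in $B_a$ with probability $1/|B_a|$, since $h\notin B_a$. So event (2) has probability at most $\beta$. Given $g$, event (3) has probability $|A(g)|/(n-1)$. This is also at most $\beta$, since $|B_a|\le n-1$ for $a\prec g$.

To bound $\beta$, list a non-empty $A(j)$ as $a_1\prec\dots\prec a_p$, and let $m_l\ge k$ be a size witnessing $a_l\in A(j)$. Since $m_l\le|X(a_l,j)|\le|B_{a_{l+1}}|$,
\[
\sum_{l=1}^p\frac1{|B_{a_l}|}\le\frac1{|B_{a_1}|}+\sum_{l=1}^p\frac1{m_l}.
\]
By (E2) and $d_{a_1}\le\min\{D,|B_{a_1}|\}$, the first term on the right is at most $\min\{2D/k,\sqrt{2/k}\}$. The last sum is at most $D/k$.

For a second bound on that sum, consider the indices with $M\le m_l<2M$. At most $(2M)^{5/6}$ of them satisfy the first alternative of (E3), because the $d_{a_l}$ are distinct. By Lemma~\ref{lem:chain}, at most $24M\cdot M^{-1/6}$ satisfy the second. Together they contribute at most $26M^{-1/6}$. Summing over $M=k,2k,4k,\dots$ gives at most $26k^{-1/6}/(1-2^{-1/6})<238.5\,k^{-1/6}$.

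Thus $\beta\le\min\{3D/k,240k^{-1/6}\}$, and the three events have total probability at most $\eta$.
\end{proof}

The comparison with the second-price auction used only the random order of the valuations. It therefore holds for any reserve price and any exchangeable distribution without ties, including unbounded ones.

\subsection{Impossibility of Faster Convergence}
To be nearly optimal on a network, a mechanism must leave some utility to almost every buyer. It must still leave her this utility when a much larger market appears behind her. We construct networks in which many such buyers lie on one path. We use the theorem of Flajolet and Odlyzko~\cite{fo} that a uniformly random plane binary tree with $t$ internal vertices has expected height $(2+o(1))\sqrt{\pi t}$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every sufficiently large $k$ and every $2\le D\le\infty$, there is a regular prior such that, with i.i.d.\ valuations, every IC and IR mechanism has
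\[
\rev(r)\le\big(1-c\min\{D/k,\;k^{-1/3}\}\big)\OPT(V)
\]
for some tree $r\in R_{k,D}$. The mechanism may be randomized and may pay rewards. The same holds for a prior with a monotone hazard rate, with $c/\ln k$ in place of $c$.
\end{theorem}
\begin{proof}
\emph{The priors.} For a prior $F$, let $w_p=F^{-1}(1-p/k)$ and
\[
\Delta=\min\{w_1-w_2,\ \phi(w_3)-\phi(w_4)\}.
\]
Our regular prior is $F(v)=(k+1)v/(1+kv)$ on $[0,1]$. Here $\phi(v)=(kv^2+2v-1)/(k+1)$ and $w_p=(1-p/k)/(1+p)$. Our second prior is the standard exponential distribution conditioned on $[0,\ln k]$. Its hazard rate is increasing, $\phi(v)=v-1+e^v/k$, and $w_p=\ln k-\ln(1+p)+o(1)$. In both cases, $\phi(w_4)\ge0$ and $\Delta=\Omega(1)$ for large $k$.

Fix a mechanism. Let $\lambda$ be the supremum of $\OPT(V)-\rev(r)$ over the trees in $R_{k,D}$, and let $K=e^9k\lambda/\Delta$. Since $\OPT(V)\le\overline v$, it suffices to show that $K=\Omega(\min\{D,k^{2/3}\})$.

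\emph{Two inequalities.} Let $\mathcal T$ be the set of trees of depth at most $D-1$ that have at most $2k$ buyers, at least $k$ of them adjacent to the seller. For $T\in\mathcal T$, let $E_i$ be the event that $v_i\in[w_3,w_2]$ and all other valuations are below $w_4$. These events are disjoint, and $\Pr[E_i]\ge(1-4/k)^{2k}/k\ge e^{-9}/k$. Let $x_i(T)$ be the probability that $i$ wins, given $E_i$.

On $E_i$, any outcome other than selling to $i$ loses at least $\Delta$ in virtual value. Lemma~\ref{lem:myerson} gives
\begin{equation}\label{eq:most}
\sum_{i\in T}(1-x_i(T))\le K.
\end{equation}
A buyer with $v_i\ge w_1$ can bid any $v'\in[w_3,w_2]$. By IR for the type $v'$, this gives her at least $\Delta$ times the winning probability of $v'$. Both intervals have probability $1/k$, so her expected utility in $T$ is at least $e^{-9}\Delta x_i(T)/k$.

Let $T^a\in\mathcal T$ be $T$ without the proper descendants of $a$. Fix $j\in T$ and attach many new leaves to $j$. The resulting tree lies in $R_{k,D}$, and its benchmark tends to $\overline v$ as the number of leaves grows. Each $a\preceq j$ can produce $T^a$ by inviting nobody, so her expected utility is at least $e^{-9}\Delta x_a(T^a)/k$. The revenue is at most $\overline v$ minus the sum of these utilities. Hence
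\begin{equation}\label{eq:few}
\sum_{a\preceq j}x_a(T^a)\le K\qquad\text{for all }j\in T.
\end{equation}

The mechanism may depend on identities. We label each tree by a uniformly random injection into $\{1,\dots,2k\}$ and replace $x_i(T)$ by its average. The induced labeling of $T^a$ is again uniform, so \eqref{eq:most} and \eqref{eq:few} hold for unlabeled trees. On a star with $k$ buyers they give $1-x_i\le K$ and $x_i\le K$. Thus $K\ge1/2$, which suffices when $D$ is at most an absolute constant.

\emph{The trees.} Let $L\ge1$ be an integer. A \emph{shape} of order $t$ is a plane binary tree with $t$ internal vertices, each having two children, together with an edge from the seller to its root. It has $2t+1$ edges and $t+1$ leaves, which we call \emph{tips}. There are $\binom{2t}{t}/(t+1)$ such shapes. Call a shape \emph{low} if its height is at most $c_0L$. By~\cite{fo} and Markov's inequality, we can fix an absolute constant $c_0$ so that at least half of the shapes of each order $t\le2L^2$ are low.

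To \emph{decorate} a shape, replace each edge by a path of between $1$ and $2L$ edges, and attach $k$ further buyers to the seller. A tip is \emph{short} if its last path has at most $L$ edges.

Choose the largest $L$ with $14L^3\le k$ and $4c_0L^2\le D-1$. Unless $D$ is at most an absolute constant, such an $L\ge1$ exists and $L^2=\Omega(\min\{D,k^{2/3}\})$. All decorated shapes of order at most $3L^2$ and height at most $2c_0L$ belong to $\mathcal T$. We will show that $K\ge L^2/64$, so we may assume $K\le L^2/4$.

Let $L^2\le t\le2L^2$ and $u=3L^2-t$. On average, a decorated low shape $T$ of order $t$ has $(t+1)/2$ short tips. Summing over these $T$ and using \eqref{eq:most} with $K\le(t+1)/4$, we get
\begin{equation}\label{eq:tips}
\sum_T\ \sum_{a\text{ a short tip of }T}x_a(T)\ge\frac18\binom{2t}{t}(2L)^{2t+1}.
\end{equation}
Extend each pair $(T,a)$ as follows. Prolong the path ending at $a$ by between $1$ and $L$ edges, and make its new end the root of a low shape of order $u$. Replace the $2u$ edges below this root by paths as before, and mark one of the new tips $j$. There are at least $\frac L2\binom{2u}{u}(2L)^{2u}$ ways to do this.

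Each extension gives a decorated shape $T'\in\mathcal T$ of order $3L^2$ with $a\prec j$ and $(T')^a=T$. The triple $(T',j,a)$ determines all the choices. There are at most $\binom{6L^2}{3L^2}(2L)^{6L^2+1}$ pairs $(T',j)$. We sum \eqref{eq:few} over the pairs that occur and compare with \eqref{eq:tips}:
\[
K\binom{6L^2}{3L^2}\ge\frac L{16}\sum_{t=L^2}^{2L^2}\binom{2t}{t}\binom{2u}{u}.
\]
Finally, $4^t/(2\sqrt t)\le\binom{2t}{t}\le4^t/\sqrt t$ and $\sqrt{tu}\le3L^2/2$. So each summand is at least $\binom{6L^2}{3L^2}/(4L)$, and $K\ge L^2/64$.
\end{proof}

By Theorems~\ref{thm:main} and~\ref{thm:lower}, the best loss that can be guaranteed on $R_{k,D}$ for all i.i.d.\ regular priors is $\Theta(D/k)$ when $k$ is large and $2\le D\le k^{2/3}$. The same reasoning explains why very small markets have to be given up.

\begin{proposition}\label{prop:small}
Let the valuations be i.i.d.\ uniform on $[0,1]$. Suppose that a deterministic IC and IR mechanism earns a fraction $\alpha>0$ of the benchmark on a network with one buyer. Then it earns at most a $1-\alpha^2/32+o(1)$ fraction on some network with $n$ buyers, as $n\to\infty$.
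\end{proposition}
\begin{proof}
When alone, the buyer faces a threshold $p$ with $p(1-p)\ge\alpha/4$. Her expected utility is at least $(1-p)^2/2\ge\alpha^2/32$. Attach $n-1$ leaves to her. By IC she keeps at least this utility, so the revenue is at most $1-\alpha^2/32$. The benchmark tends to $1$.
\end{proof}

\section{Mechanisms for Heterogeneous Priors}\label{sec:het}
With different priors, the number of buyers no longer measures competition, because most of them may be irrelevant. We use the following condition instead. For identical priors, it holds whenever there are at least $k$ buyers.

\begin{definition}
A network is \textbf{$k$-competitive} if no buyer wins Myerson's mechanism among all its buyers with probability more than $1/k$.
\end{definition}

We round virtual values to levels. At each level, we apply the branching index separately to groups of buyers who are about equally likely to reach it. The number of levels is unbounded, so the small losses at the low levels could add up. We prevent this by rewarding some buyers who lead to a far more valuable market.

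\subsection{Levels and Rewards}
Let $k\ge2^{23}$, $\eps=k^{-1/23}$, $\delta=\eps^{22}$, and $z_t=(1+\eps)^t$ for $t\in\mathbb Z$. Define
\[
q_{it}=\min\{\delta,\Pr[\tilde v_i\ge z_t]\},\qquad
\Lambda_t(H)=\sum_{j\in H}q_{jt},\qquad
x_{it}(H)=\frac{q_{it}}{\max\{1,\eps\Lambda_t(H)\}}.
\]
The \emph{groups} of level $t$ are the sets $\{j:2^{-e-1}<q_{jt}\le2^{-e}\}$ for integers $e\ge0$. We also put
\[
\gamma_i=\frac{\OPT(B_i)}{\OPT(V)},\qquad
\hat x_i=\max\{x_{it}(B_i): z_t\ge\eps\,\OPT(B_i)\}.
\]
Let $U_i=1-F_i(v_i')$. The \emph{level} $\ell_i$ of buyer $i$ is the largest $t$ with $U_i<q_{it}$, if there is one. Under truthful bidding, $U_i$ is uniform on $[0,1]$, and $U_i<q_{it}$ implies $\tilde v_i\ge z_t$.

\begin{framed}
\noindent\textbf{$k$-CQW with Rewards ($k$-CQW-R)}

\smallskip\noindent Run CQW with the following rules.
\begin{enumerate}
\item Rank higher levels first, and within a level rank smaller ratios $U_i/q_{i\ell_i}$ first. Buyers without a level come last.
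\item Buyer $i$ passes in $H$ if there is a $t$ with $q_{it}>0$ such that
\begin{enumerate}
\item[(T1)] $z_t\ge\eps\,\OPT(B_i)$;
\item[(T2)] $I_i^S(m)\ge m\,x_{it}(H)^{1/6}$, where $S$ is her group of level $t$ and $m=|S\cap H|$; and
\item[(T3)] $U_i<x_{it}(H)$.
\end{enumerate}
\item If $\gamma_i\le\hat x_i^{\,8}$, call $i$ \emph{rewarded} and set $\rho_i=\sqrt{\gamma_i}\,\OPT(V)$. Otherwise set $\rho_i=0$.
\end{enumerate}
\end{framed}

\subsection{The Revenue Guarantee}
\begin{theorem}\label{thm:het}
Let $k\ge2^{23}$ and let the priors be independent and regular. Then $k$-CQW-R is IR and IC, and on every $k$-competitive network
\[
\rev(r)\ge\big(1-O(k^{-1/23})\big)\OPT(V).
\]
\end{theorem}
\begin{proof}
The ranking and the test have the form required by CQW. If $V$ grows while $B_i$ is fixed, then $\hat x_i$ is unchanged, $\gamma_i$ cannot increase, and $\sqrt{\gamma_i}\,\OPT(V)=\sqrt{\OPT(B_i)\OPT(V)}$ cannot decrease. So the rewards are monotone, and Theorem~\ref{thm:ic} applies.

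Write $\OPT=\OPT(V)$ and $\Lambda_t=\Lambda_t(V)$. Let $h$ be the top-ranked buyer. Let $Z=z_{\ell_h}$, with $Z=0$ if she has no level. Then $\E Z\le\OPT$ and
\begin{equation}\label{eq:Z}
\Pr[Z\ge z_t]=1-\prod_{i\in V}(1-q_{it})\ge\tfrac12\min\{1,\Lambda_t\},\qquad
\E Z=\frac{\eps}{1+\eps}\sum_tz_t\Pr[Z\ge z_t].
\end{equation}

\emph{Step 1: $\E Z\ge(1-2\eps)\OPT$.}
If $\Pr[\tilde v_i\ge z_t]\le\delta$ for all $i\in V$, then $\Pr[Z\ge z_t]=\Pr[\max_i\tilde v_i\ge z_t]$. Otherwise, since virtual values have no atoms, there is a $z>z_t$ with $\max_i\Pr[\tilde v_i\ge z]=\delta$. A buyer $i$ attaining this maximum wins Myerson's mechanism whenever she alone reaches $z$. Thus
\[
\delta\prod_{j\ne i}\Pr[\tilde v_j<z]\le1/k=\delta\eps.
\]
As $q_{jt}\ge\Pr[\tilde v_j\ge z]$ for all $j$, we get $\Pr[Z\ge z_t]\ge1-\eps$. In both cases, $\Pr[Z\ge z_t]\ge(1-\eps)\Pr[\max_i\tilde v_i\ge z_t]$. Rounding down to a level loses a factor of at most $1+\eps$, and the claim follows.

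\emph{Step 2: $\E[Z\cdot\mathbf 1\{h\text{ is not qualified}\}]=O(\eps)\OPT$.}
Outcomes with $Z<\eps\OPT$ contribute at most $\eps\OPT$. Suppose that $Z=z_t\ge\eps\OPT$. Then (T1) holds for $h$, and $v_h\ge Z\ge\delta^4\OPT\ge\rho_h$. So $h$ is qualified unless (T2) or (T3) fails for this $t$ and $H=V$.

If (T3) fails, then $\eps\Lambda_t>1$. Moreover, no buyer $j$ has $U_j<x_{jt}(V)$, since she would outrank $h$. In this case $\sum_jx_{jt}(V)=1/\eps$, so the probability is at most $e^{-1/\eps}\le\eps^2=\eps^2\min\{1,\Lambda_t\}$.

Next, consider a group with $m$ members in $V$. By Lemma~\ref{lem:tree}, at most $2m\delta^{1/6}$ of them fail (T2). The numbers $x_{it}(V)$ within a group differ by a factor of at most $2$. So the probability that some buyer satisfies (T3) and fails (T2) is at most
\[
4\delta^{1/6}\sum_{i\in V}x_{it}(V)=4\delta^{1/6}\min\{\Lambda_t,1/\eps\}\le4\eps^2\min\{1,\Lambda_t\}.
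\]
Multiply both bounds by $z_t$ and sum over $t$. By \eqref{eq:Z}, the total is $O(\eps)\E Z$.

\emph{Step 3: $\sum_{i\text{ rewarded}}\sqrt{\gamma_i}=O(\eps)$.}
If $i$ and $j$ are incomparable, then $B_i\cup B_j=V$, and so $\gamma_i+\gamma_j\ge1$. Rewarded buyers have $\gamma_i\le\delta^8<1/2$, so they form a chain.

Let $x=2^{-p}\delta$ for an integer $p\ge0$, and consider the rewarded buyers with $x\le\gamma_i^{1/8}<2x$. For each of them, choose a $t$ attaining $\hat x_i$. Then $q_{it}\ge x_{it}(B_i)\ge x$. By the definition of $\hat x_i$ and by \eqref{eq:post},
\[
\eps x^8\le z_t/\OPT\le(2x)^8/x.
\]
This leaves $O(\eps^{-1}\log(1/(\eps x)))=O(1/(\eps x))$ possible values of $t$.

Among the buyers who chose a given $t$, let $i$ be the farthest from the seller. All of them lie in $B_i$, and each contributes at least $x$ to $\Lambda_t(B_i)$. On the other hand, $x_{it}(B_i)\ge x$ gives $\Lambda_t(B_i)\le\delta/(\eps x)\le1/x$. So there are at most $x^{-2}$ of them. Each has $\sqrt{\gamma_i}\le16x^4$, so this value of $x$ contributes $O(x/\eps)$ in total. Summing over $p$ gives $O(\delta/\eps)=O(\eps)$.

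\emph{Step 4: for each fixed $j\in V$, few unrewarded buyers $a\prec j$ pass.}
For $a\prec j$, let $\xi_{at}$ be the largest $x_{at}(H)$ over the sets $H$ with $B_a\subseteq H\subseteq X(a,j)$ for which (T1) and (T2) hold. Let $\xi_{at}=0$ if $q_{at}=0$ or there is no such set. Buyer $a$ passes in a set between $B_a$ and $X(a,j)$ only if $U_a<\max_t\xi_{at}$. We claim that
\begin{equation}\label{eq:xi}
\sum_t\ \sum_{a\prec j,\ a\text{ unrewarded}}\xi_{at}=O(\eps).
\end{equation}

Fix $t$ and $x\in(0,1]$. The buyers with $\xi_{at}\ge x$ lie in at most $1+\log_2(1/x)$ groups. Consider such a buyer $a$ in a group $S$. Let $H$ attain $\xi_{at}$, and let $m=|S\cap H|$. Since $\Lambda_t(H)\ge mq_{at}/2$, we have $m\le2/(\eps x)$. By (T2), $I_a^S(m)\ge mx^{1/6}$. So by Lemma~\ref{lem:chain}, at most $24M^{4/5}x^{-1/30}$ such buyers in $S$ have $M\le m<2M$. Summing over the powers of two $M\le2/(\eps x)$ and over the groups gives
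\[
|\{a\prec j:\xi_{at}\ge x\}|=O\big(\eps^{-4/5}x^{-5/6}(1+\log(1/x))\big)=O(\eps^{-1}x^{-6/7}).
\]

Let $u_t=z_t/\OPT$. By \eqref{eq:post}, $\xi_{at}\le q_{at}\le\min\{\delta,1/u_t\}$. If $a$ is unrewarded and $\xi_{at}>0$, then (T1) also gives $\xi_{at}\le\hat x_a<\gamma_a^{1/8}\le(u_t/\eps)^{1/8}$. Let $b_t=\min\{\delta,1/u_t,(u_t/\eps)^{1/8}\}$. The inner sum in \eqref{eq:xi} is then at most
\[
\int_0^{b_t}|\{a\prec j:\xi_{at}\ge x\}|\,dx=O(\eps^{-1}b_t^{1/7}).
\]
There are $O(\eps^{-1}\log(1/\eps))$ levels with $\eps\delta^8\le u_t\le1/\delta$, and $b_t=\delta$ on these. On either side of this range, $b_t^{1/7}$ decays geometrically with ratio at most $(1+\eps)^{-1/56}$. The sum over $t$ is therefore
\[
O\big(\eps^{-2}\delta^{1/7}\log(1/\eps)\big)=O\big(\eps^{8/7}\log(1/\eps)\big)=O(\eps).
\]

\emph{Step 5: the revenue.}
Condition on $h=j$ and on $v_j$. This determines $Z$ and whether $h$ is qualified. The other valuations remain independent, and each is conditioned to lie below a threshold. Hence events of the form $v_a\ge\rho_a$ or $U_a<\max_t\xi_{at}$ do not become more likely.

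By \eqref{eq:post}, a rewarded buyer $a$ has $\Pr[v_a\ge\rho_a]\le\OPT(B_a)/\rho_a=\sqrt{\gamma_a}$. By Steps 3 and 4, the conditional probability that some $a\prec h$ is qualified is $O(\eps)$. Together with Steps 1 and 2, this gives
\[
\E[Z\cdot\mathbf 1\{h\text{ wins}\}]\ge(1-O(\eps))\OPT.
\]
Every winner satisfies (T3) and so has a positive virtual value. When $h$ wins, her virtual value is at least $Z$. By Lemma~\ref{lem:myerson}, the expected charge to the winner is at least $(1-O(\eps))\OPT$. By Step 3, the rewards cost $O(\eps)\OPT$.
\end{proof}

\section{Discussion and Future Work}
For independent regular priors, the revenue cost of invitation incentives vanishes at a polynomial rate as the guaranteed level of competition grows, whatever the network. For identical priors and depth between $2$ and $k^{2/3}$, we determined the worst-case rate up to a constant factor. The main open problem is the exponent for unrestricted depth, which lies between $1/6$ and $1/3$. We did not optimize constants, and our depth-free bounds are informative only for very large $k$. The bound $9D/k$ is the relevant one for networks of small diameter.

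The mechanism for heterogeneous priors pays its rewards even when the item is not sold, so it can run a deficit on some valuation profiles. We also make no claim about its running time. It would be useful to obtain the same guarantee with an efficient mechanism that never runs a deficit. Finally, our tests count buyers, and resistance to fake identities is a further question that this model does not address.

\end{document}
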